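# Diffusion Models Attain the Limit of Data-Driven Optimization over Unknown Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly asked to propose designs that outperform every training example and still obey the rules those examples obey. In this paper, we determine how far this can go when the rules define an arbitrary unknown convex set of dimension $d$. The unlabeled designs may come from any distribution whose density is at most $M$ times the uniform density, or a log-concave density, on that set. The reward is drawn from a known prior and observed through real-valued labels or pairwise preferences. We show that the best reward attainable with a feasible output is the *trimmed optimum*, the optimum left after an adversary removes a small fraction of the data by convex constraints. A method built on a diffusion model attains it to accuracy $\epsilon$ from $\exp(\epsilon^{-2}\operatorname{polylog}(dM/\epsilon))$ samples, and its output is exactly feasible with high probability. For a random linear reward on an isotropic body, the method gains order $\sqrt d$, whereas the best training example gains a polylogarithmic amount. This is within a factor $O(\sqrt{\log d})$ of the global optimum, a ratio that cannot be improved even with $\exp(d^{0.49})$ samples. We also prove that accuracy $\epsilon$ requires $d^{\Omega(1/\epsilon)}$ samples.

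## 1 Introduction

Generative models are now used to improve on a dataset as well as to imitate it. In data-driven black-box optimization, a learner holds many unlabeled designs and a few reward labels, and must propose a new design without further experiments. The proposal is useful only if it is feasible, and the only evidence about feasibility is the dataset itself.

Li et al. (2024) developed a statistical theory of this problem for reward-conditioned diffusion models. In their model, the feasible designs fill an unknown linear subspace. Their bound carries a distribution-shift coefficient, which they evaluate for Gaussian latent variables and linear rewards.

A subspace is a forgiving constraint, since $d$ examples determine it and it has no boundary. Budgets, capacities and stability margins are inequalities. They define a set whose boundary is where an optimizer wants to go. Even when this set is convex, the natural approaches fail:

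- Learning the set takes $2^{\Omega(\sqrt d)}$ samples (Goyal and Rademacher, 2009).
- The convex hull of the data is feasible, but for a linear reward it contains nothing better than the best example.
- A generator with a small error per coordinate can be infeasible almost always, as the cube shows.

We therefore ask:

> *How much reward can any method obtain from feasible examples alone, if its output must be feasible?*
>
> *Can a diffusion model reach this limit without exponentially many samples?*

**Our Approach.** We train a diffusion model, stop it at a small noise level, and denoise once. The exact denoiser is an average of feasible designs, so it maps into the feasible set. In the other direction, we show that any convex constraint satisfied by the denoised samples is nearly satisfied by the data. The model thus identifies, up to a small dilation, the convex constraints that the data might obey. We then maximize the reward while respecting each of these constraints on average over the reward prior.

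**Contributions.** Our results are as follows.

1. We identify the value of the problem. No method that is reliably feasible beats the trimmed optimum (Theorem 3). Our method attains it from quasi-polynomially many samples, for every convex set and every prior on Lipschitz rewards (Theorem 2). The bound has no distribution-shift coefficient and assumes neither smoothness of the data density nor realizability of the score.
2. For random linear rewards on isotropic bodies, the best approximation ratio to the global optimum is $\Theta(\sqrt{\log d})$. This holds for all sample sizes from quasi-polynomial to $\exp(d^{0.49})$ (Corollary 4).
3. In that setting, with uniform data, $O(d/\epsilon^2)$ labels suffice, whether they are real values or preferences (Theorem 5).
4. Accuracy $\epsilon$ requires $d^{\Omega(1/\epsilon)}$ samples (Theorem 6). At $\epsilon=1/\log d$, quasi-polynomially many samples are therefore both necessary and sufficient.

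The guarantees concern sample size, and we make no claim about running time. We leave open whether polynomially many samples suffice at fixed $\epsilon$.

## 2 Related Work

### 2.1 Guided Diffusion Models

Krishnamoorthy et al. (2023) and Li et al. (2024) optimize by conditioning on a high reward. Kong et al. (2024) use a diffusion model to represent unknown constraints. Kharitenko et al. (2025) and Zhang et al. (2026) treat the denoiser as an approximate projection, and assume that an exact or sufficiently accurate denoiser is available. We start from samples and require exact feasibility.

### 2.2 Theory of Diffusion Models

Nonparametric guarantees need sample sizes exponential in the intrinsic dimension (Chen et al., 2023; Oko et al., 2023). Low-degree approximation avoids this for Gaussian mixtures (Gatmiry et al., 2024). It has also been developed for functions under log-concave or strongly log-concave measures (Bizeul and Klartag, 2025; Chandrasekaran et al., 2026; arXiv:2612.27425; arXiv:2612.44755).

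Our covering bound in Appendix B is a tool of this kind. It combines the flow of Kim and Milman (2012) with stochastic localization (Eldan, 2013; Klartag and Lehec, 2022). Bounding derivatives of a transport map through localization follows Mikulincer and Shenfeld (2024). Bounds on cumulant tensors are central to Bizeul et al. (2026). Our contribution is the passage from such a learning guarantee to feasible and optimal design.

### 2.3 Black-Box Optimization

Balkanski et al. (2017) proved limits on optimization from samples when the objective is unknown. Here the constraint is unknown as well.

The closest positive result we know comes from convex geometry. Bizeul (2026) proves that the expected gauges of an isotropic log-concave vector and a standard Gaussian $Z$ agree within a factor $O(\sqrt{\log d})$. Hence $cZ/\sqrt{\log d}$ is usually feasible, which yields a gain of order $\sqrt{d/\log d}$ for a random linear reward. We obtain order $\sqrt d$, with the optimal leading constant on each instance.

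## 3 Problem Setup

The feasible set is an unknown closed convex set $K\subset\mathbb R^D$ whose affine hull has dimension $d\ge1$. The unlabeled dataset $\mathcal D_{\rm unlabel}$ consists of $n_1$ independent draws from a law $P$ with mean $\mu$.

**Assumption 1.** There is a log-concave probability measure $P^\circ$ with support $K$ such that $P\le MP^\circ$. The learner knows the bound $M\ge1$, but not $P^\circ$.

We call $(P,K)$ an *$M$-instance*. For example, $P$ may be uniform on any measurable subset that fills a $1/M$ fraction of a convex body. The Gaussian subspace model of Li et al. is a $1$-instance. Let $\mu_\circ,\Sigma_\circ$ be the mean and covariance of $P^\circ$. For $v$ parallel to the affine hull, put $|v|_\circ=|\Sigma_\circ^{-1/2}v|$.

**Assumption 2.** The reward $f^*$ is drawn from a known prior $\nu$ on continuous functions, independently of the designs. On the affine hull of $K$, it satisfies $|f^*(x)-f^*(x')|\le|x-x'|_\circ$.

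For a linear reward, this says that its standard deviation under $P^\circ$ is at most one. The *gain* of a design is $g_f(x)=f(x)-f(\mu)$.

The labeled dataset $\mathcal D_{\rm label}$ is independent of $\mathcal D_{\rm unlabel}$, and its designs are drawn from $P$. Any known label mechanism is allowed. Following Li et al., we give rates for two.

- **Real-valued reward.** We observe $n_2$ pairs $(x,f^*(x)+\xi)$ with $\xi\sim\mathsf N(0,\varsigma^2)$.
- **Human preference.** We observe $n_2$ comparisons of independent designs, where $x$ beats $x'$ with probability $e^{f^*(x)}/(e^{f^*(x)}+e^{f^*(x')})$.

A method is *$\delta$-safe* on a class of instances if its output satisfies $\Pr(\hat x\in K)\ge1-\delta$ on each of them. The probability includes the data and the reward. Our benchmark is the *trimmed optimum*
$$
V_\eta=\inf\Big\{\mathbb E_{f\sim\nu}\sup_{x\in S}g_f(x):\ S\subset K\text{ closed and convex},\ P(S)\ge1-\eta\Big\}.
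$$
One set $S$ must serve for all rewards. It is cheap to cut off the best designs for one reward. Cutting them off for most rewards at once can cost almost all of the data, and this is what makes extrapolation possible.

**Notation.** We write $\gamma$ for the standard Gaussian law, $Z$ for an independent draw from it, and $Q_s$ for the law of $X+sZ$ when $X\sim Q$. The denoiser of $Q$ is $m_Q(y,s)=\mathbb E[X\mid X+sZ=y]$. The symbol $|\cdot|$ denotes the Euclidean or Hilbert–Schmidt norm, and $\|\cdot\|$ the operator norm. Constants $c,C>0$ are absolute and may change from line to line.

## 4 Feasible Generation via Diffusion Models

### 4.1 Meta Algorithm

Fix $\epsilon,\eta,\delta\in(0,1/2]$ and set
$$
N=\frac{C_*dM}{\epsilon\eta\delta},\quad \ell=\log N,\quad \sigma=\frac{\epsilon}{\ell^6},\quad \zeta=N^{-17},\quad R=C_RM\sqrt d\log\frac{2M}\eta .
$$
Here $C_R$ and $C_*$ are large absolute constants, and $C_*$ is chosen last.

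> **Algorithm 1**
>
> 1. **Whitening.** Restrict to the affine hull of the first half of $\mathcal D_{\rm unlabel}$. Use coordinates in $\mathbb R^d$ in which that half has mean zero and identity covariance.
> 2. **Score matching.** On the second half, choose $\hat P\in\mathcal M$ to minimize the average of the loss (1).
> 3. **Denoising.** Let $\hat Q$ be the law of $m_{\hat P}(\hat Y,\sigma)$ with $\hat Y\sim\hat P_\sigma$.
> 4. **Reward direction.** Choose a policy $\pi$ that solves (2) to within $N^{-2}$.
> 5. **Generation.** Draw $\tilde f$ from the posterior of $f^*$ given $\mathcal D_{\rm label}$, and draw $x\sim\pi(\cdot\mid\tilde f)$. Return $\hat x=(1-N^{-4})x$.

### 4.2 Training of the Diffusion Model

Call a law on $\mathbb R^d$ *normalized* if it is at most $M$ times a log-concave law, its mean has norm at most one, and its covariance lies between $I/2$ and $2I$. The model class $\mathcal M$ is a finite set of normalized laws, constructed in Lemma B.3. It depends only on $d,M,\epsilon,\eta,\delta$.

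We use denoising score matching with early stopping:
$$
\mathcal L_Q(x)=\int_{\sigma/2}^\infty \mathbb E|x-m_Q(x+sZ,s)|^2\,\frac{ds}{s^3}
=\mathrm{KL}\big(\mathsf N(x,\sigma^2I/4)\,\|\,Q_{\sigma/2}\big).\tag{1}
$$
The equality is the mismatched estimation identity, a consequence of Girsanov's theorem (Verdú, 2010). Step 3 runs the backward process down to noise level $\sigma$ and then applies the denoiser.

### 4.3 Reward-Directed Generation

Consider the off-support penalties that nearly vanish on the model's samples:
$$
\Psi=\{\psi:\mathbb R^d\to[0,\infty)\text{ convex and 1-Lipschitz}:\ \mathbb E_{\hat Q}\psi\le\zeta\}.
$$
A *policy* is a Markov kernel from rewards to the ball $B(0,R)$. With $f\sim\nu$ and $x\sim\pi(\cdot\mid f)$, we solve
$$
\text{maximize}\quad\mathbb E[f(x)-f(0)]\qquad\text{subject to}\qquad\sup_{\psi\in\Psi}\mathbb E\psi(x)\le N^{-11}.\tag{2}
$$
By Jensen's inequality, the policy that always returns the mean of $\hat Q$ satisfies the constraint. As in Thompson sampling, $\tilde f$ has marginal law $\nu$. The constraint therefore applies to Step 5 for any number of labels.

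## 5 Statistical Analysis

In this section, in Theorems 2 and 5, and in their proofs, expectations involving $\hat x$ are conditional on $\mathcal D_{\rm unlabel}$.

### 5.1 Sub-Optimality Decomposition

An infeasible design earns nothing, so we define
$$
\mathtt{SubOpt}=V_\eta-\mathbb E\big[g_{f^*}(\hat x)\mathbf 1\{\hat x\in K\}\big].
$$
Adding and subtracting terms gives
$$
\mathtt{SubOpt}\le
\underbrace{\mathbb E|g_{\tilde f}(\hat x)-g_{f^*}(\hat x)|}_{\mathcal E_1:\ \text{reward learning}}
+\underbrace{V_\eta-\mathbb Eg_{\tilde f}(\hat x)}_{\mathcal E_2:\ \text{generation}}
+\underbrace{\mathbb E\big[|g_{f^*}(\hat x)|\mathbf 1\{\hat x\notin K\}\big]}_{\mathcal E_3:\ \text{infeasibility}} .
$$
When the reward is revealed, $\mathcal E_1=0$.

### 5.2 Sample Fidelity

**Theorem 1 (Fidelity to convex constraints).** *Suppose Assumption 1 holds and $n_1\ge\exp(\epsilon^{-2}\ell^{40})$. Put $a=\epsilon\ell^{-3}$. With probability at least $1-\delta/2$, the following hold in the coordinates of Step 1.*

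1. *The law $P$ is normalized, and $B(0,N^{-3})\subset K$.*
2. *The function $\operatorname{dist}(\cdot,K)$ belongs to $\Psi$.*
3. *For every $\psi\in\Psi$, the set $S_\psi=\{\psi\le16\zeta/\eta\}$ satisfies*
$$
P\big\{x:\operatorname{dist}((1-a)x,S_\psi)\le Ca\ell^{3/2}\big\}\ge1-\eta/2 .
$$

The proof is in Appendix C. Part 2 says that (2) enforces the true constraint, although $K$ is never estimated. Part 3 says that no penalty in (2) is much more restrictive than the data. We have not optimized the exponent $40$.

## 6 Optimization Theory

### 6.1 The Attainable Reward

**Theorem 2 (The trimmed optimum is attainable).** *Suppose Assumptions 1 and 2 hold and $n_1\ge\exp(\epsilon^{-2}\ell^{40})$. On the event of Theorem 1, $\Pr(\hat x\notin K)\le N^{-4}$ and*
$$
\mathtt{SubOpt}\le\mathcal E_1+\epsilon\sqrt d .
$$
*If the rewards are concave, in particular if they are linear, then also*
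$$
\mathtt{SubOpt}\le\mathcal E_1+\epsilon(|V_\eta|+1).
$$

The feasibility bound does not use the value of the Lipschitz constant. Thus Algorithm 1 is $\delta$-safe on $M$-instances.

**Theorem 3 (The trimmed optimum cannot be exceeded).** *Consider a method that sees $n$ designs from $P$, is told $f^*$, and is $\delta$-safe on $2M$-instances. If $M=1$, safety on $1$-instances suffices. On every $M$-instance, and for every closed convex $S\subset K$ with $P(S)\ge1-\eta$,*
$$
\Pr(\hat x\in S)\ge1-\delta-n\eta .
$$
*Moreover, under Assumption 2,*
$$
V_{1/2}\le V_\eta\le V_{1/2}+C\sqrt{\log 2d}\,\log(2M/\eta).\tag{3}
$$

**Corollary 4 (Random linear rewards).** *Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body whose uniform law $P^\circ$ has identity covariance, and let $M\le2^d$. Let $f^*=\langle\theta,\cdot\rangle$ with $\theta$ uniform on the unit sphere. Then*
$$
c\sqrt d\le V_{1/2}\le \mathrm{OPT}:=\mathbb E\max_{K}g_{f^*}\le C\sqrt{d\log d}.
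$$
*The best of $n$ examples has expected gain at most $C\log(2nM)$. For uniform data on the simplex, $\mathrm{OPT}\ge c\sqrt{d\log d}$, while $V_\eta\le C\sqrt d$ whenever $\log(1/\eta)\le\sqrt{d/\log d}$.*

The proofs are in Appendix D.

**Implications and Discussions.**

1). Take $\eta=\delta/n$ and a set $S$ that nearly attains $V_\eta$. Outside an event of probability $2\delta$, every safe method with $n$ samples gains at most $\sup_Sg_{f^*}$. Theorem 2 matches the expectation of this bound on every instance, with a sample size quasi-polynomial in $ndM$.

2). In Corollary 4, let $M$ be polynomial in $d$, and take $\epsilon=1/\log d$ and $\eta=1/2$. By (3), increasing the sample size from quasi-polynomial to $\exp(d^{0.49})$ raises the attainable gain by only a factor $1+o(1)$.

3). In the same setting, a gain of $c\sqrt d$ has probability $e^{-\Omega(\sqrt d)}$ under the data. Any analysis through a density ratio for the realized reward must pay the inverse of this probability.

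4). Averaging over rewards is necessary for extrapolation. For a single fixed linear reward, $V_\eta$ is the $(1-\eta)$-quantile of the gain. No safe method then goes far beyond the best example.

5). Some condition like Assumption 1 is also necessary. A sample of size $n$ from the uniform law on $n^3$ Gaussian points is within $1/n$ in total variation of a Gaussian sample. The hull of those points offers linear gain only $O(\sqrt{\log n})$. A method that is safe for all laws on all convex sets inherits this limit on Gaussian data.

### 6.2 Results under Real-Valued Reward and Human Preference

**Theorem 5.** *In Theorem 2, let $M=1$, let the rewards be linear, and let $n_2\ge2$. For either label mechanism, with $\varsigma=0$ in the case of preferences,*
$$
\mathcal E_1\le C(1+\varsigma)\log(2/\eta)\,\frac d{\sqrt{n_2}} .
$$

The proof is in Appendix D. For constant $\varsigma$ and $\eta$, taking $n_2=O(d/\epsilon^2)$ gives $\mathcal E_1\le\epsilon\sqrt d$.

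### 6.3 A Lower Bound on the Sample Size

**Theorem 6.** *Let $d\to\infty$ and $d^{-1/10}\le\epsilon\le1/10$. Let $f^*=\langle\theta,\cdot\rangle$ with $\theta$ uniform on the unit sphere. For every method that is told $\theta$ and sees $n\le d^{1/(70\epsilon)}$ designs, there is a $1$-instance satisfying Assumption 2 on which*
$$
V_{1/2}\ge\sqrt d-Cd^{1/4}
\qquad\text{and}\qquad
\Pr\big(\hat x\in K,\ g_{f^*}(\hat x)\ge(1-\epsilon)\sqrt d\big)=o(1).
$$

The proof is in Appendix E. In particular, a sample size polynomial in both $d$ and $1/\epsilon$ is not enough.

## A Supporting Lemmas

We write $C_P$ for the Poincaré constant and use three known facts.

**(F1)** An isotropic log-concave vector $X$ in $\mathbb R^d$ satisfies $\Pr(|X|\ge t\sqrt d)\le e^{1-t}$. If $d=1$, its density is at most one (Lovász and Vempala, 2007).

**(F2)** A log-concave law $Q$ on $\mathbb R^d$ has $C_P(Q)\le C_0\log(2d)\|\operatorname{Cov}Q\|$ (Klartag, 2023). The Poincaré inequality gives $Q(|h-\mathbb Eh|\ge t)\le Ce^{-ct/\sqrt{C_P}}$ for 1-Lipschitz $h$.

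**(F3)** Let $Q$ have mean $b$ and density $e^{-|x|^2/(2s^2)}$ times a log-concave function. By the Bakry–Émery criterion, $C_P(Q)\le s^2$ and $\mathbb Ee^{t(h-\mathbb Eh)}\le e^{t^2s^2/2}$ for 1-Lipschitz $h$. Also, $\mathbb E_Q\psi\le\mathbb E\psi(b+sZ)$ for convex $\psi$ (Hargé, 2004).

The next lemma is standard in stochastic localization (see Eldan and Lehec, 2014; Klartag and Lehec, 2022; Bizeul, 2026). We prove the form we need.

**Lemma A.1.** *Let $X$ have a log-concave density and covariance at most $I$. Let $A_t=\operatorname{Cov}(X\mid tX+B_t)$ for an independent Brownian motion $B$. For an absolute $c_1\in(0,1]$,*
$$
\Pr\Big(\sup_{s\le t}\|A_s-A_0\|\ge\tfrac12\Big)\le2d\exp\Big(-\frac{c_1}{t\log2d}\Big).
$$
*If $X$ is isotropic, then $\mathbb E\psi(cZ/\log2d)\le\mathbb E\psi(X)+1$ for every convex 1-Lipschitz $\psi$.*

*Proof.* Let $b_t$ be the posterior mean. The localization equations are
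$$
db_t=A_t\,dW_t,\qquad dA_t=\sum_iJ_{i,t}\,dW^i_t-A_t^2\,dt,
$$
where $W$ is a Brownian motion and the $J_{i,t}$ are the slices of the third central moment tensor. Let $\tau$ be the first time that $\|A_t-A_0\|=1/2$.

For a unit vector $u$ and a symmetric matrix $T$, the Poincaré inequality of the posterior gives
$$
\operatorname{Cov}_t\big(\langle u,X\rangle,\ (X-b_t)^\top T(X-b_t)\big)\le2\sqrt{C_P}\,\|A_t\|\,|T|.
$$
By (F2), $\sum_iJ_{i,t}^2\preceq vI$ before $\tau$, with $v=C\log2d$.

Let $\Gamma_t$ be the martingale part of $A_{t\wedge\tau}-A_0$. Since $D^2\operatorname{tr}e^{G}[J,J]\le\operatorname{tr}(e^GJ^2)$, the processes $e^{-\beta^2vt/2}\operatorname{tr}e^{\pm\beta\Gamma_t}$ are supermartingales. Optimizing $\beta$ gives
$$
\Pr\Big(\sup_{s\le t}\|\Gamma_s\|\ge\tfrac14\Big)\le2de^{-1/(32vt)}.
$$
For $t\le1/9$, the stopped drift has norm at most $1/4$, and the first claim follows. For larger $t$, it is trivial once $c_1$ is small.

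For the second claim, choose $t=c/\log^2(2d)\le1$ so that $\Pr(\tau\le t)\le(2d)^{-10}$. Let $\tilde A_s$ equal $A_s$ before $\tau$ and $I$ afterwards, and put $\tilde b_t=\int_0^t\tilde A_s\,dW_s$. By Cauchy–Schwarz, $\mathbb E|\tilde b_t-b_t|\le1$.

The function $u(s,x)=\mathbb E\psi(x+\frac12\sqrt{t-s}\,Z)$ is convex in $x$. Hence $u(s,\tilde b_s)$ has drift $\frac12\operatorname{tr}(\nabla^2u\,(\tilde A_s^2-I/4))\ge0$. With Jensen's inequality, this gives
$$
\mathbb E\psi(\sqrt tZ/2)\le\mathbb E\psi(\tilde b_t)\le\mathbb E\psi(b_t)+1\le\mathbb E\psi(X)+1.\qquad\square
$$

The covariance of a normalized law can differ greatly from that of its reference $P^\circ$. The next lemma shows that this happens in few directions.

**Lemma A.2.** *Let $P\le MP^\circ$ be normalized. Let $H$ be the span of the eigenvectors of $\Sigma_\circ$ with eigenvalue above $100$.*

*(a) We have $c\ell^{-2}I\preceq\Sigma_\circ\preceq64M^2I$ and $|\mu-\mu_\circ|_\circ\le C\log 2M$. Moreover, $\mathbb E_P|X|^4\le N^C$ and $B(\mu,2N^{-3})\subset K$.*

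*(b) The dimension of $H$ is at most $C\ell^3$.*

*(c) If $S$ is closed and convex with $P(S)\ge3/4$, then $\mathbb E\operatorname{dist}(\ell^{-3}Z,S)\le C\ell^{3/2}$.*

*Proof.* (a) Fix a unit vector $u$ and let $s^2=u^\top\Sigma_\circ u$. By (F1), $P(|\langle u,X-\mu_\circ\rangle|\ge ts)\le Me^{1-t}$. The $L^4(P)$ norm of $\langle u,X-\mu_\circ\rangle$ is therefore at most $Cs\log2M$. This gives the bound on the means and $s\ge c/\ell$.

Under $P$, the variable $\langle u,X\rangle$ has density at most $M/s$ and puts mass at least $1/2$ on an interval of length $4$. Hence $s\le8M$. Thus $w=\langle u,X-\mu\rangle$ has $L^4$ norm at most $CM\ell$, which gives the fourth moment bound. By Hölder's inequality,
$$
\mathbb Ew_+=\tfrac12\mathbb E|w|\ge\frac{(\mathbb Ew^2)^{3/2}}{2(\mathbb Ew^4)^{1/2}}\ge2N^{-3}.
$$
So the support function of $K-\mu$ is at least $2N^{-3}$ in every direction.

(b) Let $k=\dim H\ge1$, let $\Pi$ be the projection onto $H$, and put $h(x)=|\Pi x|_\circ$. Since $\mathbb E_P|\Pi X|^2\le3k$, we have $\mathbb E_Ph^2\le0.03k$. Markov's inequality then gives $P^\circ(h\le\sqrt k/4)\ge1/(2M)$. Also, $\mathbb E_{P^\circ}h^2\ge k$. Applying (F2) to the whitened version of $P^\circ$ yields
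$$
\sqrt k-C\sqrt\ell\le\mathbb E_{P^\circ}h\le\sqrt k/4+C\ell^{3/2}.
$$

(c) The set $S\cap\{|\Pi x|^2\le12k\}$ has $P$-mass at least $1/2$. Let $\psi$ be the distance, within $H^\perp$, to its projection. Let $X'$ be the projection of $X\sim P^\circ$ onto $H^\perp$. By (a), its covariance lies between $c\ell^{-2}I$ and $100I$, and $|\mathbb EX'|\le C\ell$.

Since $\psi(X')=0$ with probability at least $1/(2M)$, (F2) gives $\mathbb E\psi(X')\le C\ell^{3/2}$. Apply Lemma A.1 after whitening $X'$. It gives the same bound for a Gaussian vector with mean $\mathbb EX'$ and covariance at least $c\ell^{-4}I$. By Jensen's inequality, we may reduce this covariance to $\ell^{-6}I$. Removing the mean costs $C\ell$. The claim now follows from
$$
\operatorname{dist}(x,S)\le\psi(x-\Pi x)+|\Pi x|+\sqrt{12k}.\qquad\square
$$

## B Construction of the Model Class

We regard a $j$-th derivative as a linear map on $(\mathbb R^d)^{\otimes j}$, equipped with the Hilbert–Schmidt norm. Its operator norm multiplies under tensor products, so the chain rule introduces no factors of $d$.

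**Lemma B.1.** *Let $Q$ have compact support and $C_P(Q)\le\kappa^2$. Write $\mathbb E_\vartheta$ for expectation under the law proportional to $e^{\langle\vartheta,x\rangle}Q$. For bounded $w$ and $j\ge1$, at $\vartheta=0$,*
$$
\|D^j\mathbb E_\vartheta X\|\le j!\,\kappa^{j+1},\qquad \|D^j\mathbb E_\vartheta w(X)\|\le j!\,\kappa^j\sup|w|.
$$

*Proof.* Consider the Appell polynomials
$$
\mathcal A_j(x)=D^j_\vartheta\big(e^{\langle\vartheta,x\rangle}/\mathbb Ee^{\langle\vartheta,X\rangle}\big)\big|_{\vartheta=0}.
$$
They have mean zero for $j\ge1$. For a symmetric tensor $T$ with slices $T_i$, we have $\partial_i\langle T,\mathcal A_j\rangle=j\langle T_i,\mathcal A_{j-1}\rangle$. Induction with the Poincaré inequality gives $\mathbb E\langle T,\mathcal A_j\rangle^2\le(j!)^2\kappa^{2j}|T|^2$.

Now $D^j\mathbb E_\vartheta w\,[T]=\operatorname{Cov}(w,\langle T,\mathcal A_j\rangle)$. Apply Cauchy–Schwarz. For the first bound, take $w=\langle u,\cdot\rangle$ with $|u|=1$, whose variance is at most $\kappa^2$. $\square$

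**Lemma B.2.** *Let $Q^\circ$ have a compactly supported log-concave density and covariance at most $I$. Let $Q=wQ^\circ$ be a probability law with $w\le M'$. Fix $s\in(0,1]$ and an integer $k\ge\log2d$. There are maps $F:\mathbb R^d\to\mathbb R^d$ and $\rho:\mathbb R^d\to[0,M']$ with*
$$
F_\#\gamma=Q^\circ_s,\qquad F_\#(\rho\gamma)=Q_s .
$$
*Their Hermite truncations at degree $q=\lceil Ck^4/s^2\rceil$ have $L^2(\gamma)$ errors at most $\sqrt d\,e^{-k}$ and $M'e^{-k}$, respectively.*

*Proof.* **The flow.** For $X\sim Q^\circ$, let $v_\lambda(u)$ and $A(\lambda,u)$ be the mean and covariance of $X$ given $\lambda X+Z=u$. This posterior is proportional to $e^{\lambda\langle u,x\rangle-\lambda^2|x|^2/2}Q^\circ$. Solve
$$
\partial_\lambda F_\lambda=v_\lambda\circ F_\lambda,\qquad F_0(z)=z,\qquad 0\le\lambda\le1/s .
$$
The vector field is smooth, with bounded spatial derivatives of every order. The laws of $\lambda X+Z$ solve its continuity equation, so $F_\lambda(Z)$ has the law of $\lambda X+Z$.

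Take $F=sF_{1/s}$ and $\rho=h\circ F_{1/s}$, where $h(u)=\mathbb E[w(X)\mid X/s+Z=u]$. These maps have the stated pushforwards.

**Derivatives.** Fix $z$ and set
$$
b(\lambda)=\min\big\{1/\lambda,\ C_0\lambda\log(2d)\|A(\lambda,F_\lambda(z))\|\big\},\qquad \Theta=\int_0^{1/s}b(\lambda)\,d\lambda .
$$
By (F2) and (F3), the posterior at $F_\lambda(z)$ has Poincaré constant at most $\kappa^2=b/\lambda$, and $\lambda\kappa\le1$. At that point, Lemma B.1 gives
$$
\|D^jv_\lambda\|/j!\le\lambda^j\kappa^{j+1}\le b(\lambda).
$$
It also gives $\|D^jh\|/j!\le M'$.

Put $r=e^{-\Theta}/4$ and $\phi(\lambda)=\sum_{j=1}^k\|D^jF_\lambda(z)\|r^j/j!$. While $\phi<1$, Faà di Bruno's formula yields
$$
\phi(\lambda)\le r+\int_0^\lambda b\,\frac{\phi}{1-\phi}.
$$
The solution $y$ of the corresponding equality satisfies $ye^{-y}=re^{-r}\exp(\int_0^\lambda b)\le1/4$, so it stays below $1/2$. By comparison, $\phi\le1/2$. Applying Faà di Bruno's formula once more to $\rho$, we obtain
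$$
\|D^kF\|\le k!(4e^\Theta)^k,\qquad \|D^k\rho\|\le M'k!(4e^\Theta)^k.\tag{4}
$$

**Moments of $e^\Theta$.** Let $z\sim\gamma$ and $\lambda_0=\sqrt{c_1}/(2k)$. Call $\lambda$ bad if $\|A(\lambda,F_\lambda(z))\|>3/2$. This matrix has the law of $A_{\lambda^2}$ in Lemma A.1. For $t\ge0$, the level $\lambda_0e^{-t}$ is therefore bad with probability at most
$$
\exp(k-4ke^{2t})\le e^{-6kt}.
$$
Let $U$ be the Lebesgue measure of the set of such $t$. If $U>t+1$, this set has measure at least one beyond $t$. Markov's inequality gives $\Pr(U>t+1)\le e^{-6kt}$, and hence $\mathbb Ee^{2kU}\le2e^{2k}$.

Use $b\le Ck\lambda$ at good levels below $\lambda_0$, and $b\le1/\lambda$ elsewhere. Then $\Theta\le C+U+\log(1/(s\lambda_0))$, so $\mathbb Ee^{2k\Theta}\le(Ck/s)^{2k}$.

**Truncation.** Since $|D^kF|^2\le d\|D^kF\|^2$, (4) gives $\mathbb E|D^kF|^2\le d(Ck^2/s)^{2k}$. The Hermite component of degree $j\ge k$ contributes $j!/(j-k)!$ times its squared norm to this expectation. For $q\ge2k$, the squared truncation error is thus at most
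$$
(2/q)^k\,d\,(Ck^2/s)^{2k}\le de^{-2k}.
$$
The same argument applies to $\rho$. $\square$

Let $\mathsf d(Q,Q')=\inf\mathbb E\min(1,|X-X'|)$, where the infimum is over couplings.

**Lemma B.3.** *Fix an absolute constant $C_2$ and put $\xi=N^{-C_2}$. There is a set $\mathcal M$ of normalized laws with $\log|\mathcal M|\le\exp(C\epsilon^{-2}\ell^{37})$ such that every normalized $P$ has some $P'\in\mathcal M$ with $\mathsf d(P_{\sigma/4},P'_{\sigma/4})\le C\xi$.*

*Proof.* Tile the subspace $H$ of Lemma A.2 by unit cubes. Their preimages under $\Pi$ cut the ball of radius $\sqrt{3d/\xi}$ into at most $J=\exp(C\ell^4)$ convex cells. Discard the outside of the ball and all cells of $P$-mass below $\xi/J$. This loses mass at most $2\xi$.

Put $M'=MJ/\xi$. Each remaining cell $G$ satisfies
$$
P^\circ(G)\ge1/M',\qquad P(\cdot\mid G)\le M'P^\circ(\cdot\mid G).
$$
Under $P^\circ(\cdot\mid G)$, a unit direction in $H$ has variance at most $\dim H$. A unit direction in $H^\perp$ has variance at most $C\log^2(2M')$, by (F1). The covariance is therefore at most $C\ell^8I$.

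Rescale by $C\ell^4$ and apply Lemma B.2 with $k=\lceil C\ell^4\rceil$ and $s=\sigma/(C\ell^4)$. After scaling back, $P(\cdot\mid G)_{\sigma/4}$ is represented by a pair $(F,\rho)$ that lies within $\xi/M'$, in $L^2(\gamma)$, of a polynomial pair of degree $q\le C\epsilon^{-2}\ell^{36}$. These polynomial pairs lie in a ball of radius $\exp(C\ell^4)$ in a space of dimension at most $(d+1)^{q+1}$.

For each remaining cell, record a nearest point in a fixed $\xi/M'$-net of this ball. Also record $P(G)$ to accuracy $\xi/J$. The logarithm of the number of possible lists is at most
$$
CJ(d+1)^{q+1}\ell^4\le\exp(C\epsilon^{-2}\ell^{37}).
$$
Two cells with the same record satisfy
$$
\mathsf d\big(F_\#(\rho\gamma),F'_\#(\rho'\gamma)\big)\le\mathbb E_\gamma|\rho-\rho'|+M'\,\mathbb E_\gamma|F-F'|\le C\xi .
$$
Two laws with the same list are thus within $C\xi$ after noising. Let $\mathcal M$ contain one normalized law for each list that occurs. $\square$

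## C Proof of Theorem 1

**Whitening.** Since $P$ has a density on the affine hull of $K$, the samples recover that hull almost surely. The exactly whitened version of $P$ has fourth moments at most $N^C$, by Lemma A.2(a). By Chebyshev's inequality, its empirical mean and covariance have errors at most $N^{-4}$ with probability at least $1-\delta/4$. On this event, $P$ is normalized in the coordinates of Step 1, and $|\mu|\le N^{-3}$. Lemma A.2(a) gives part 1.

**Score matching.** Take $P'$ from Lemma B.3. Below, the exponents in $N^C$ do not depend on $C_2$. The fourth moment bound and Cauchy–Schwarz give $W_2^2(P_{\sigma/4},P'_{\sigma/4})\le N^C\sqrt\xi$. Adding Gaussian noise and using convexity of relative entropy gives
$$
\mathrm{KL}(P_{\sigma/2}\|P'_{\sigma/2})\le N^C\sqrt\xi .
$$

By (1), $\mathbb E_P\mathcal L_Q$ equals $\mathrm{KL}(P_{\sigma/2}\|Q_{\sigma/2})$ plus a term independent of $Q$. Also,
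$$
0\le\mathcal L_Q(x)\le2\sigma^{-2}\,\mathbb E_{X'\sim Q}|x-X'|^2,
$$
so $\mathbb E_P\mathcal L_Q^2\le N^C$.

An average of $n$ independent copies of a nonnegative variable $L$ falls below its mean by $\xi$ with probability at most $\exp(-n\xi^2/(2\mathbb EL^2))$. Apply this to every $Q\in\mathcal M$, and apply Chebyshev's inequality to the upper deviation for $P'$. With probability at least $1-\delta/4$, we get $\mathrm{KL}(P_{\sigma/2}\|\hat P_{\sigma/2})\le N^C\sqrt\xi$. By Pinsker's inequality, these two laws have total variation distance $p\le N^C\xi^{1/4}$.

**The denoised law.** Couple $U\sim P_{\sigma/2}$ and $\hat U\sim\hat P_{\sigma/2}$ so that they differ with probability $p$. With $\tau=\sqrt3\,\sigma/2$, put
$$
Y=U+\tau Z,\qquad T=Y-\sigma^2Z/\tau,
$$
and define $\hat Y,\hat T$ from $\hat U$ and the same $Z$. Write $m=m_P(\cdot,\sigma)$ and $\hat m=m_{\hat P}(\cdot,\sigma)$. Tweedie's formula gives $m(Y)=\mathbb E[T\mid Y]$ and $\hat m(\hat Y)=\mathbb E[\hat T\mid\hat Y]$.

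Let $e(y)$ be a unit vector in the direction of $\hat m(y)-m(y)$. Subtract the identities
$$
\mathbb E\langle e(\hat Y),\hat m(\hat Y)-\hat T\rangle=0,\qquad \mathbb E\langle e(Y),m(Y)-T\rangle=0 .
$$
On $\{U=\hat U\}$, the integrands differ by $|\hat m(\hat Y)-m(Y)|$. Each of $m(Y),\hat m(\hat Y),T,\hat T$ has second moment at most $Cd$, so its contribution on the complement is at most $C\sqrt{dp}$. For a large enough $C_2$, we conclude that
$$
\mathbb E|\hat m(\hat Y)-m(Y)|\le C\sqrt{dp}\le\zeta.\tag{5}
$$
Since $K$ is closed and convex, $m(Y)\in K$. Part 2 follows.

**From denoised samples back to data.** Let $\psi\in\Psi$, and now write $Y=X+\sigma Z$ with $X\sim P$. By (5), $\mathbb E\psi(m(Y))\le2\zeta$. Hence $m(Y)\in S_\psi$ except with probability $\eta/8$. Define
$$
\varphi=\operatorname{dist}(\cdot,S_\psi),\qquad \Delta=\mathbb E\varphi\big((1-a)\ell^{-3}Z\big),\qquad t=\sigma\sqrt{2\log(8M/\eta)} .
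$$

Let $m_\circ$ be the denoiser of $P^\circ$ at level $\sigma=a\ell^{-3}$. The posterior under $P^\circ$ satisfies (F3) with $s=\sigma$. By Hargé's inequality and convexity,
$$
\mathbb E_{P^\circ}[\varphi((1-a)X)\mid Y=y]\le\mathbb E\varphi\big((1-a)(m_\circ(y)+\sigma Z)\big)\le\varphi(m_\circ(y))+a\Delta .
$$
The concentration bound in (F3) then gives
$$
\varphi((1-a)X)\le\varphi(m_\circ(Y))+a\Delta+t
$$
except with probability $\eta/(8M)$ under $P^\circ$. Under $P$, the exception has probability at most $\eta/8$.

Let $h=dP_\sigma/dP^\circ_\sigma$. Under $P$, we have $h(Y)\ge\eta/8$ except with probability $\eta/8$. When this holds, the posterior under $P$ is at most $8M/\eta$ times the posterior under $P^\circ$. The exponential moment bound in (F3), applied to linear functions, gives $|m(Y)-m_\circ(Y)|\le t$.

Combining the three events shows that the closed convex set
$$
S'=\{x:\varphi((1-a)x)\le a\Delta+2t\}
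$$
has $P(S')\ge1-3\eta/8\ge3/4$. Applying Lemma A.2(c) to $S'$ bounds $\Delta$ in terms of itself:
$$
\Delta\le a\Delta+2t+\mathbb E\operatorname{dist}(\ell^{-3}Z,S')\le a\Delta+C\ell^{3/2}.
$$
Since $\Delta$ is finite and $a\le1/2$, we get $\Delta\le C\ell^{3/2}$. Thus $a\Delta+2t\le Ca\ell^{3/2}$, which proves part 3. $\square$

## D Omitted Proofs in Sections 6.1 and 6.2

### D.1 Proof of Theorem 2

Work on the event of Theorem 1. By Lemma A.2(a), the rewards are $C\ell$-Lipschitz in the coordinates of Step 1. Their oscillation on $B(0,R)$ is at most $2C\ell R\le N^2$, and in particular $|g_f|\le N^2$ there.

**Feasibility.** By part 2 of Theorem 1, the point $x$ in Step 5 has $\mathbb E\operatorname{dist}(x,K)\le N^{-11}$. If $\operatorname{dist}(x,K)\le N^{-7}$, then $\hat x$ is a convex combination of a point of $K$ and a point of $B(0,N^{-3})\subset K$. Markov's inequality gives $\Pr(\hat x\notin K)\le N^{-4}$. It follows that $\mathcal E_3\le N^{-2}$.

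**Duality.** Put $\Lambda=N^{14}$. The set $\Psi$ is convex and, by Arzelà–Ascoli, compact under locally uniform convergence. The payoff $\mathbb E_\pi[g_f(x)-\Lambda\psi(x)]$ is affine in each argument and continuous in $\psi$. The minimax theorem (Fan, 1953) gives
$$
v:=\sup_\pi\min_{\psi\in\Psi}\mathbb E_\pi[g_f(x)-\Lambda\psi(x)]
=\min_{\psi\in\Psi}\mathbb E_f\max_{|x|\le R}\big[g_f(x)-\Lambda\psi(x)\big].
$$

The constant policy at the mean of $\hat Q$ shows that $v\ge-N^2-\Lambda\zeta$. A policy within $N^{-2}$ of the supremum therefore has
$$
\sup_{\psi\in\Psi}\mathbb E\psi(x)\le3N^2/\Lambda\le N^{-11}.
$$
It is admissible in (2), and its expected gain is at least $v-N^{-2}$. Step 4 and the final shrinkage each lose at most $N^{-2}$. Hence
$$
\mathbb Eg_{\tilde f}(\hat x)\ge v-3N^{-2}.\tag{6}
$$

**Comparison with the trimmed optimum.** Fix $\psi\in\Psi$. By (F1) and Lemma A.2(a), we have $P(|x-\mu|_\circ>R_0)\le\eta/2$ for $R_0=C\sqrt d\log(2M/\eta)$. By part 3 of Theorem 1, the closed convex set
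$$
S=\big\{x\in K:\ |x-\mu|_\circ\le R_0,\ \operatorname{dist}((1-a)x,S_\psi)\le Ca\ell^{3/2}\big\}
$$
has mass at least $1-\eta$. Thus $\mathbb E\sup_Sg_f\ge V_\eta$.

For $x\in S$, let $x'$ be the point of $S_\psi$ nearest to $(1-a)x$, and let $x_a=(1-a)x+a\mu$. Then $|x'|\le8MR_0+2\le R$, and
$$
g_f(x')-\Lambda\psi(x')\ge g_f(x_a)-Ca\ell^{5/2}-16\Lambda\zeta/\eta\ge g_f(x_a)-\epsilon/4 .
$$
For every reward, $g_f(x_a)\ge g_f(x)-aR_0\ge g_f(x)-\epsilon\sqrt d/2$. For a concave reward, $g_f(x_a)\ge(1-a)g_f(x)$. Since $\psi$ was arbitrary, the two cases give
$$
v\ge V_\eta-\epsilon\sqrt d/2-\epsilon/4
\qquad\text{and}\qquad
v\ge(1-a)V_\eta-\epsilon/4 .
$$
Combine these with (6), $\mathcal E_3\le N^{-2}$ and $4N^{-2}\le\epsilon/4$. $\square$

### D.2 Proof of Theorem 3

The law $P^\circ(\cdot\mid S)$ is log-concave with support $S$, and $P(\cdot\mid S)\le2MP^\circ(\cdot\mid S)$. If $M=1$, these two conditional laws coincide. So the method is safe on the instance $(P(\cdot\mid S),S)$.

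With probability at least $1-n\eta$, all $n$ designs fall in $S$. Conditionally on this event, they are a sample from that instance. The output then lies in $S$ with probability at least $1-\delta$, which proves the first claim.

The first inequality in (3) is immediate. For the second, let $P(S)\ge1/2$, and let $h$ be the distance to $S$ in the norm $|\cdot|_\circ$. Then $P^\circ(h=0)\ge1/(2M)$. By (F2), $P^\circ(h>r)\le\eta/M$ for $r=C\sqrt{\log2d}\,\log(2M/\eta)$. The convex set $K\cap\{h\le r\}$ has $P$-mass at least $1-\eta$. The supremum of any reward over it exceeds the supremum over $S$ by at most $r$. $\square$

### D.3 Proof of Corollary 4

A convex body with identity covariance has $\operatorname{vol}(K)^{1/d}\ge c$ (Klartag and Lehec, 2025). It also has $\mathbb E\max_K\langle\theta,\cdot\rangle\le C\sqrt{d\log d}$ (Bizeul, 2026).

If $P(S)\ge1/2$, then $\operatorname{vol}S\ge\operatorname{vol}K/(2M)$. Urysohn's inequality gives
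$$
\mathbb E\sup_Sg_{f^*}\ge\big(\operatorname{vol}S/\operatorname{vol}B(0,1)\big)^{1/d}\ge c\sqrt d .
$$
The bound for the best example follows from (F1) and a union bound.

The vertices of the isotropic simplex are at mutual distance of order $d$. Sudakov's inequality gives $\mathrm{OPT}\ge c\sqrt{d\log d}$. Intersecting with $B(\mu,\sqrt{2d})$ gives $V_{1/2}\le\sqrt{2d}$, and (3) finishes the proof. $\square$

### D.4 Proof of Theorem 5

For the analysis, use coordinates in which $P$ is exactly isotropic. Then $g_{f^*}=\langle\beta,\cdot\rangle$ and $g_{\tilde f}=\langle\tilde\beta,\cdot\rangle$, with $|\beta|,|\tilde\beta|\le1$.

Given $f^*$, both mechanisms supply at least $\lfloor n_2/2\rfloor$ independent pairs $(w,y)$, where $w$ is a difference of two designs and $\mathbb E[y\mid w,\beta]=\varphi(\langle\beta,w\rangle)$. For real values, $y$ is the difference of two labels and $\varphi(t)=t$. For preferences, $y=\pm1$ and $\varphi(t)=\tanh(t/2)$.

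Let $\Phi(\beta)=\mathbb E_w[w\,\varphi(\langle\beta,w\rangle)]$. The marginals of $w$ have variance $2$ and bounded fourth moments. Hence, for unit $u$ and $|\beta|\le1$,
$$
\mathbb E\big[\langle u,w\rangle^2\mathbf 1\{|\langle\beta,w\rangle|\le C\}\big]\ge1 .
$$
It follows that $D\Phi\succeq cI$ on the unit ball, so $|\tilde\beta-\beta|\le C|\Phi(\tilde\beta)-\Phi(\beta)|$.

The sample average of $yw$ estimates $\Phi(\beta)$ with mean squared error at most $C(1+\varsigma^2)d/n_2$. It estimates $\Phi(\tilde\beta)$ equally well, because $(\tilde f,\mathcal D_{\rm label})$ and $(f^*,\mathcal D_{\rm label})$ have the same law. Therefore
$$
\mathbb E|\tilde\beta-\beta|\le C(1+\varsigma)\sqrt{d/n_2}.
$$
Multiplying by $|\hat x-\mu|_\circ\le2R$ proves the theorem. $\square$

## E Proof of Theorem 6

We use a random polytope in the style of Nazarov (2003). Put
$$
\tau^2=\frac{\log d}{5\epsilon},\qquad q(t)=\Pr(|\mathsf N(0,1)|>t),\qquad \lambda=\frac{\sqrt d}{q(\tau)} .
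$$
Let $\{w_j\}$ be a Poisson process with intensity $\lambda\gamma$, and define
$$
K=\{x:|\langle w_j,x\rangle|\le\tau\sqrt d\ \text{ for all }j\},\qquad P=\gamma(\cdot\mid K).
$$
This law is centered and has covariance at most $I$, by (F3). So Assumption 2 holds.

**The trimmed optimum is large.** Note that $\tau^2=o(d^{1/4})$. With probability $1-o(1)$, there are at most $2\lambda$ points $w_j$, all of norm at most $\sqrt d(1+d^{-1/4})$. Each slab then has Gaussian measure at least $1-2q(\tau)$. Šidák's inequality says that symmetric slabs are positively correlated under $\gamma$, so $\gamma(K)\ge e^{-C\sqrt d}$.

If $P(S)\ge1/2$, Gaussian concentration now gives $\mathbb E\operatorname{dist}(Z,S)\le Cd^{1/4}$. Since
$$
\sup_{x\in S}\langle Z/|Z|,x\rangle\ge|Z|-\operatorname{dist}(Z,S),
$$
we obtain $V_{1/2}\ge\sqrt d-Cd^{1/4}$.

The lower bound on $\gamma(K)$ and a union bound also show that, with probability $1-o(1)$, all samples satisfy
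$$
|x_i|\le1.01\sqrt d,\qquad|\langle\theta,x_i\rangle|\le0.01\sqrt d.\tag{7}
$$

**Unseen constraints remain likely.** Condition on the samples, on $\theta$, and on the method's randomness. Let
$$
\mathcal W=\{w:|\langle w,x_i\rangle|\le\tau\sqrt d\ \text{ for all }i\}.
$$
The posterior law of $\{w_j\}$ is the Poisson process restricted to $\mathcal W$, reweighted by $\gamma(K)^{-n}$. This weight increases when points are added, while the event $\{\hat x\in K\}$ decreases. By the Harris–FKG inequality, increasing and decreasing functionals of a Poisson process are negatively correlated (Last and Penrose, 2017). Truncating the weight and passing to the limit gives
$$
\Pr(\hat x\in K\mid x_1,\dots,x_n,\theta,\hat x)\le\exp\Big(-\lambda\,\gamma\{w\in\mathcal W:|\langle w,\hat x\rangle|>\tau\sqrt d\}\Big).\tag{8}
$$

**A high-reward output violates one of them.** Suppose that (7) holds and $\langle\theta,\hat x\rangle\ge(1-\epsilon)\sqrt d$. Write $u=\hat x/|\hat x|$ and $\cos\alpha=\langle u,\theta\rangle$. Then
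$$
t:=\frac{\tau\sqrt d}{|\hat x|}\le\frac{\tau\cos\alpha}{1-\epsilon},
\qquad
\frac{|\langle u,x_i\rangle|}{\sqrt d}\le0.01+1.01\sin\alpha .
$$

Draw $w\sim\gamma$ and condition on a value of $\langle w,u\rangle$ in $(t,t+1]$. Every such $w$ cuts off $\hat x$. Since $\sin\alpha\cos\alpha\le1/2$, the Gaussian variable $\langle w,x_i\rangle/\sqrt d$ has conditional mean at most $0.6\tau$ in absolute value for large $d$. Its conditional variance is at most $1.01^2$. As $n\le e^{\tau^2/14}$, the conditional probability that $w\notin\mathcal W$ is at most $2ne^{-\tau^2/13}\le1/2$.

The Gaussian mass of $(t,t+1]$ decreases in $t\ge0$, so it is at least $q(\tau/(1-\epsilon))/4$. The intensity in (8) is therefore at least
$$
\frac{\sqrt d}{8}\,\frac{q(\tau/(1-\epsilon))}{q(\tau)}\ge c\sqrt d\,e^{-5\epsilon\tau^2/4}=cd^{1/4}.
$$

Averaged over $K$, the output is both feasible and of gain at least $(1-\epsilon)\sqrt d$ with probability $o(1)$. The bound on $V_{1/2}$ holds with probability $1-o(1)$. Some realization of $K$ thus has both properties stated in the theorem. $\square$
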